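\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\mKSD}{mKSD}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof that Kernel Stein Discrepancies Separate Distributions on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models for data on spheres, tori and rotation groups are often known only up to a constant.
Xu and Matsuda proposed to test them with three kernel Stein discrepancies, and their central theorem says that each discrepancy vanishes only when the model is correct.
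In this note, we prove all three cases by one elementary argument.
It moves every derivative from the test function to the likelihood ratio and then applies the definition of a universal kernel.
No Stein kernel, mean embedding or elliptic theory is needed, and both moment assumptions of the theorem can be dropped.
We also make explicit the geometric conditions on which the original proof relies, and show that the theorem fails without them.
\end{abstract}

\section{Introduction}

Directions, pairs of angles and orientations are observations on compact Riemannian manifolds.
The usual models for them, such as the Fisher distribution on the rotation group, have normalization constants that are hard to compute.

Kernel Stein discrepancy (KSD) allows one to test a model without this constant \cite{CSG,LLJ}.
Xu and Matsuda \cite{XM} defined three versions on manifolds, $\mKSD^{(c)}$ for $c=0,1,2$, where $c$ counts the derivatives taken of the test function.
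The consistency of their tests rests on the characterisation theorem \cite[Theorem~3]{XM}, which states that $\mKSD^{(c)}(p\|q)=0$ exactly when $p=q$.

The existing arguments treat the orders differently.
For $c=1$, one writes the discrepancy as the norm of a Hilbert space valued expectation and invokes an injectivity theorem for kernel embeddings \cite{CSG,XM}.
For $c=2$, the complete proofs known to us concern Sobolev kernels and use elliptic regularity \cite{BOPG} or self-adjoint extensions \cite{QV22}.

In this paper, we observe that for every $c$ the expected Stein operator is just the integral of the test function against an explicit function $w^{(c)}$.
A universal kernel forces $w^{(c)}=0$, and this makes $p/q$ constant.
After fixing the setting, we compute $w^{(c)}$ in Section~\ref{sec:op} and prove the theorem in Section~\ref{sec:main}.
These two sections contain the whole proof.
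Finally, we compare it with earlier proofs.
The supplementary material discusses the assumptions.
It also shows that the efficiency comparison \cite[Theorem~6]{XM} does not hold as stated.

\section{Background}

\subsection{Manifold Kernel Stein Discrepancies}

Let $(\M,g)$ be a smooth $d$-dimensional Riemannian manifold with volume measure $V$, gradient $\nabla$ and divergence $\dv$.
Densities are taken with respect to $V$.
As in \cite{XM}, we fix coordinates $\theta^1,\dots,\theta^d$ on an open set whose complement has measure zero, and write $\partial_i=\partial/\partial\theta^i$ and $J=(\det g)^{1/2}$.
We also put $D_i\varphi=J^{-1}\partial_i(J\varphi)$.

For a smooth density $q>0$, the Stein operators of first, second and zeroth order are\footnote{The second order operator is that of \cite{BOPG}, and is specified in \cite[Eq.(7)]{XM} as the first order operator applied to $\nabla f$. Its expansion in \cite[Eq.(6)]{XM} omits a term, which is zero for the standard angles on tori, spheres and $\operatorname{SO}(3)$. See Appendix~\ref{app:ass}.}
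\begin{align*}
\A^{(1)}_q\mathbf f&=\sum_{i=1}^d\big(\partial_if^i+f^i\partial_i\log(qJ)\big)=\frac1q\sum_{i=1}^dD_i(qf^i),\\
\A^{(2)}_qf&=\frac1q\dv(q\nabla f),\\
\A^{(0)}_qf&=f-\E_q[f].
\end{align*}
Let $\H$ be the reproducing kernel Hilbert space (RKHS) of a smooth kernel $k$ on $\M$.
Its elements are smooth \cite[Corollary~4.36]{SC}, so the operators can be applied to them.
The discrepancies are
\[
\mKSD^{(c)}(p\|q)=\sup_{\|f\|\le1}\E_p[\A^{(c)}_qf],
\]
where $f$ ranges over $\H^d$ for $c=1$ and over $\H$ for $c=0,2$.
The kernel is \emph{compact universal} if $\H$ is dense in $L^2(\mu)$ for every compactly supported probability measure $\mu$ on $\M$ \cite[Definition~2(ii)]{CDTU}.

Theorem~3 of \cite{XM} concerns smooth densities $p,q$ and assumes:
\begin{enumerate}
\item[1)] $k$ is compact universal and vanishes at $\partial\M$;
\item[2)] $\E_{x,y\sim p}[h^{(c)}_q(x,y)^2]<\infty$, where $h_q^{(c)}(x,y)=\langle\A_q^{(c)}k(x,\cdot),\A_q^{(c)}k(y,\cdot)\rangle$;
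\item[3)] $\E_p\|L\|^2<\infty$, where $L_i=\partial_i\log(q/p)$.
\end{enumerate}

\subsection{Standing Conditions on $\M$}\label{sec:standing}

\paragraph{The manifold}
We take $\M$ compact and connected.
The proof in \cite{XM} uses both properties, the first explicitly, although the statement does not list them.
Appendix~\ref{app:ass} shows that neither can be omitted.

Assumption 1) implies $\partial\M=\emptyset$.
Indeed, if $k(x,\cdot)=0$, then every $f\in\H$ vanishes at $x$, so $\H$ is not dense in $L^2(\delta_x)$.
Hence the divergence theorem, which does not require an orientation \cite[Chapter~16]{Lee}, reads
\begin{equation}\label{eq:div}
\int_\M\dv Y\dd V=0\quad\text{for every smooth vector field $Y$ on $\M$.}
\end{equation}

\paragraph{The coordinates}
Only $\A_q^{(1)}$ depends on the coordinates.
We call them \emph{admissible} if the edge of the chart produces no boundary term, that is, if $D_i\varphi$ is integrable and
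\begin{equation}\label{eq:adm}
\int_\M D_i\varphi\dd V=0\quad\text{for all $\varphi\in C^\infty(\M)$ and all $i$.}
\end{equation}
This is used tacitly in \cite{XM}.
That the edge of the chart needs attention was pointed out in \cite{QV22,QV25}.
The next proposition shows that Eq.\eqref{eq:adm} is easy to check, and that it excludes only charts in which the discrepancy already fails at $p=q$.

\begin{Proposition}\label{prop:chart}
1. Let the coordinates range over a bounded open box, and let the parametrization of $\M$ and $J$ extend smoothly to the closed box.
Suppose that, for each $i$, either both are periodic in $\theta^i$, or $J$ vanishes at both ends of the range of $\theta^i$.
Then the coordinates are admissible.

2. Let $k$ be smooth and compact universal, and let the coordinates be arbitrary.
If $\mKSD^{(1)}(q\|q)$ is defined and equals zero for every smooth density $q>0$, then the coordinates are admissible.
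\end{Proposition}

Part 1 is the fundamental theorem of calculus; see Appendix~\ref{app:proofs} for both parts.
It covers every system proposed in \cite{XM}: angles on tori, spherical coordinates, generalized Euler angles and Givens angles.
In each of them, every non-periodic angle contributes to $J$ a positive power of a sine or cosine that vanishes at both ends of its range.

\section{Stein Operators and the Likelihood Ratio}\label{sec:op}

In this section, we remove the derivatives from the test function.
Let $p\ge0$ and $q>0$ be smooth densities, and let $r=p/q$, a smooth function on $\M$.

\paragraph{First order}
Put $w_i^{(1)}=-q\,\partial_ir$.
The product rule $D_i(r\varphi)=rD_i\varphi+\varphi\,\partial_ir$ with $\varphi=q$ shows that $w_i^{(1)}=rD_iq-D_ip$, which is integrable in admissible coordinates.
With $\varphi=qf^i$ it gives
\[
p\,\A^{(1)}_q\mathbf f=\mathbf f\cdot w^{(1)}+\sum_iD_i(pf^i).
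\]

\paragraph{Second order}
Put $w^{(2)}=\dv(q\nabla r)$.
By the product rule, in which the two terms $q\,g(\nabla r,\nabla f)$ cancel,
\[
p\,\A^{(2)}_qf=r\dv(q\nabla f)=fw^{(2)}+\dv(rq\nabla f-fq\nabla r).
\]

\paragraph{Zeroth order}
Put $w^{(0)}=p-q$.
Then $\E_p[\A_q^{(0)}f]=\int fw^{(0)}\dd V$ by definition.

\medskip
The last terms of the two displays integrate to zero by Eq.\eqref{eq:adm} and Eq.\eqref{eq:div}.
Thus, for $c=0,1,2$, the function $w^{(c)}$ is integrable and
\begin{equation}\label{eq:key}
\E_p[\A_q^{(c)}f]=\int_\M f\cdot w^{(c)}\dd V\quad\text{for every smooth test function $f$.}
\end{equation}

\section{Characterisation of mKSD}\label{sec:main}

The following is \cite[Theorem~3]{XM} with its standing conditions written out.
Assumptions 2) and 3) are removed, and $p$ may have zeros.

\begin{Theorem}\label{thm:main}
Let $\M$ be compact, connected and without boundary, and let $k$ be smooth and compact universal.
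Let $c\in\{0,1,2\}$, with admissible coordinates if $c=1$.
Then, for all smooth densities $p\ge0$ and $q>0$, we have $\mKSD^{(c)}(p\|q)\ge0$, with equality if and only if $p=q$.
\end{Theorem}

\begin{proof}
Taking $f=0$ shows that $\mKSD^{(c)}(p\|q)\ge0$.
If $p=q$, then $w^{(c)}=0$, and equality holds by Eq.\eqref{eq:key}.

Conversely, suppose that equality holds.
By Eq.\eqref{eq:key} and linearity, each component $w$ of $w^{(c)}$ satisfies $\int fw\dd V=0$ for all $f\in\H$.
Then $w=0$ almost everywhere.
Otherwise, for the probability measure $\mu\propto|w|\dd V$, the function $\sgn w$ would be a unit vector of $L^2(\mu)$ orthogonal to the dense subspace $\H$.

For $c=0$, this says $p=q$.
For $c=1$, it says $\nabla r=0$ almost everywhere.
The same holds for $c=2$, because
\[
\int_\M q\,|\nabla r|^2\dd V=\int_\M\big(\dv(rq\nabla r)-r\,w^{(2)}\big)\dd V=0.
\]
Since $r$ is smooth and $\M$ is connected, $r$ is constant.
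The constant is $\E_q[r]=1$.
\end{proof}

\section{Comparison between Proofs}

\paragraph{First order}
The closest earlier argument is that of \cite[Theorem~2.2]{CSG} on $\R^d$, which \cite{XM} adapts.
See also \cite{LLJ}, and \cite[Theorem~3.6]{QV25} for a version with global vector fields.
It has four steps: represent derivatives in the RKHS; prove Bochner integrability and identify the supremum with the norm of an expectation; subtract the Stein identity for $p$; and apply the injectivity theorem of \cite{CDTU} to $L$.
We keep the integration by parts in the third step.
The first two steps disappear, and the fourth becomes one sentence about $\sgn w$.
The norm and the reproducing property of $\H$ play no role, so our proof applies to any normed space of smooth functions with the same density property.

\paragraph{Second order}
The proof in \cite{XM} reuses the first order identity for $c=0,2$, where it does not hold.
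For $c=2$, subtracting the Stein identity gives $\E_p[g(\nabla\log(q/p),\nabla f)]$.
This involves $\nabla f$, whereas universality concerns the values of $f$.
The results of \cite{BOPG,QV22} reach a stronger conclusion, the control of weak convergence, by existence and regularity theory for elliptic equations or by the Friedrichs extension.
Their RKHS is a Sobolev space, which is never the case for a smooth kernel.
A related result on $\R^d$ assumes that $\H$ contains all smooth functions of compact support \cite[Theorem~7]{BLD}.
Eq.\eqref{eq:key} contains no derivative of $f$, so we neither solve a Stein equation nor approximate derivatives.

\paragraph{Origin of the ingredients}
The ingredients are classical, and our contribution is their combination into one proof.
The symmetry of $\A_q^{(2)}$ and the energy identity are standard for diffusion operators \cite{BGL}, and they are also the starting point of \cite{QV22}.
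The replacement of $p\nabla\log r$ by $q\nabla r$ appears in \cite[Section~2.3]{CLLMR}, and KSD is expressed through the likelihood ratio in \cite{HSB}.
Writing a signed measure as a bounded function times a probability measure is a device used in \cite{CDTU}.

\paragraph{Moment assumptions}
Removing assumption 2) matters in the setting of the simulations of \cite{XM}.
Take Euler angles on $\operatorname{SO}(3)$, so that $J\propto\sin\beta$ for the middle angle $\beta$, and let $k(x,y)=\exp(\eta\operatorname{tr}(x^\top y))$ with $\eta>0$.
Then
\[
h^{(1)}_q(x,y)=k(x,y)\cot\beta_x\cot\beta_y+O(1+|\cot\beta_x|+|\cot\beta_y|).
\]
Since $\min k>0$ and $\int_0^\varepsilon\cot^2\beta\,\sin\beta\dd\beta=\infty$, assumption 2) fails for all smooth $p,q>0$.
Theorem~\ref{thm:main} still applies.

\clearpage
\appendix
\begin{center}
\Large Supplementary Material
\end{center}

\section{Proofs and Derivations}\label{app:proofs}

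\subsection*{Admissible coordinates}

\begin{proof}[Proof of Proposition~\ref{prop:chart}]
1. The function $J\varphi$ is smooth on the closed box, and $D_i\varphi\dd V=\partial_i(J\varphi)\dd\theta$.
Integrating first in $\theta^i$ gives the difference of the values of $J\varphi$ at the two ends.
This difference is zero in both cases.

2. By hypothesis, Eq.\eqref{eq:adm}, including integrability, holds for $\varphi=qf$ whenever $f\in\H$ and $q$ is a smooth positive density.
Such densities span $C^\infty(\M)$, so it holds for $\varphi=uf$ with any smooth $u$.
By universality and compactness, there are $f_1,\dots,f_m\in\H$ with $S=\sum_jf_j^2>0$ on $\M$.
Every smooth $\varphi$ equals $\sum_j(\varphi f_j/S)f_j$, which proves the claim.
\end{proof}

\section{More on the Assumptions}\label{app:ass}

In this section, we show that the conventions of Section~\ref{sec:standing} are needed.
Assumptions 1)--3) hold in each of the first three examples.

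\paragraph{Connectedness}
Let $\M$ be two disjoint circles in the plane, with the Gaussian kernel.
Let $p\ne q$ be positive densities that are constant on each circle.
Then $w^{(1)}=w^{(2)}=0$, so the first and second order discrepancies vanish.

\paragraph{Compactness}
Let $\M=\R$, and let $q$ and $p$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(1,1)$.
Then $w^{(0)}=p-q$, $w^{(1)}=-p$ and $w^{(2)}=p'$.
Let $\H_0$ be the Gaussian RKHS, and let $\H$ be its closed subspace defined by $\int fp=\int fq=\int fp'=0$.
The kernel of $\H$ is the Gaussian kernel minus a smooth kernel of finite rank.
Functions in the unit ball are uniformly bounded together with their first two derivatives.
Hence Eq.\eqref{eq:key} holds and all three discrepancies vanish.
Moreover, $|h_q^{(c)}(x,y)|\le C(1+|x|)(1+|y|)$ and $L=-1$, which give 2) and 3).

To check 1), let $\mu$ have compact support and let $u\in L^2(\mu)$ be orthogonal to $\H$.
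By linear algebra, there is $v\in\operatorname{span}\{p,q,p'\}$ such that the finite signed measure $u\dd\mu-v\dd x$ annihilates $\H_0$.
Its convolution with a Gaussian vanishes, so the measure is zero by the Fourier transform.
The analytic function $v$ therefore has compact support.
Thus $v=0$ and $u=0$.

\paragraph{Coordinates}
On the unit circle with the Gaussian kernel, let $\theta\in(0,1)$ label the point at arc length $\pi(\theta+\theta^2)$ from a base point $x_0$.
Then $J=\pi(1+2\theta)$.
For $q=1/(2\pi)$, we have $\E_q[\A_q^{(1)}f]=[qfJ]_0^1=f(x_0)$.
Hence $\mKSD^{(1)}(q\|q)=k(x_0,x_0)^{1/2}>0$.

\paragraph{Boundary}
To allow $\partial\M\neq\emptyset$, assumption 1) has to be weakened.
Suppose that $k$ vanishes at $\partial\M$ and that $\H$ is dense in $L^2(\mu)$ for all probability measures $\mu\ll V$.
Our proof uses only such $\mu$, so it is unchanged for $c=0$.
It is also unchanged for $c=1$, provided that Eq.\eqref{eq:adm} holds for $\varphi$ vanishing on $\partial\M$ and that $w^{(1)}=pL$ is integrable, as assumption 3) ensures.

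For $c=2$, the conclusion fails on $[0,1]$ for every smooth kernel vanishing at the boundary.
Indeed, if $\E_q[\A_q^{(2)}f]=[qf']_0^1$ is zero for all $q$, then $f'(0)=f'(1)=0$ for all $f\in\H$.
But then $q=1$ and $p(x)=x+\frac12$ give $\E_p[\A_q^{(2)}f]=[pf'-f]_0^1=0$.
The same obstruction from harmonic functions appears in \cite[Example~3.1]{QV22}.

\paragraph{The second order operator}
The expression in \cite[Eq.(6)]{XM} equals $\A_q^{(2)}f-Yf$, where $Y=\sum_{i,j}(\partial_ig^{ij})\partial_j$.
If $Y=0$, Theorem~\ref{thm:main} covers it.
If $Y\ne0$, the resulting discrepancy cannot vanish at $p=q$ for all $q$.
Otherwise $\int q\,Yf\dd V=0$ for all $q$, so every $f\in\H$ would be constant along the integral curves of $Y$.
This is impossible, since the RKHS of a compact universal kernel separates points.

\section{More on Bahadur Efficiency}

Theorem~6 of \cite{XM} concerns the circle, with uniform $q$, a von Mises density $p$ of concentration $\kappa$, and the kernel $K(\theta-\theta')$, where $K(t)=e^{\cos t}$.
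With the slopes given in \cite[Proposition~5]{XM}, it asserts that
\[
\mathrm E_{1,2}(\kappa)=\frac{\E_{p}[h_q^{(1)}]}{\E_{p}[h_q^{(2)}]}\cdot\frac{\E_{q}[(h_q^{(2)})^2]^{1/2}}{\E_{q}[(h_q^{(1)})^2]^{1/2}}
\]
exceeds one for all $\kappa>0$.
Here each expectation is over two independent points.

\begin{Proposition}
For all sufficiently large $\kappa$, we have $\mathrm E_{1,2}(\kappa)<1$.
\end{Proposition}

\begin{proof}
We have $h_q^{(1)}=-K''$ and $h_q^{(2)}=K''''$.
As $\kappa\to\infty$, $p$ tends to a point mass, so the first factor tends to $-K''(0)/K''''(0)=e/(4e)=1/4$.
Write $K(t)=I_0+2\sum_{n\ge1}I_n\cos nt$, where $I_n=\sum_{m\ge0}2^{-2m-n}/(m!\,(m+n)!)$.
By Parseval's identity,
\[
\lim_{\kappa\to\infty}\mathrm E_{1,2}(\kappa)^2=\frac{\sum_{n\ge1}n^8I_n^2}{16\sum_{n\ge1}n^4I_n^2}.
\]
Termwise comparison gives $I_{n+1}\le I_n/(2n+2)$.
Hence $n^8I_n^2\le b_nI_1^2$ with $b_n=n^8/(2^{n-1}n!)^2$.
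We have $b_3<12$, and $b_{n+1}/b_n\le(4/3)^8/64<1/6$ for $n\ge3$, so $\sum_{n\ge3}b_n<14.4$.
The numerator minus the denominator is therefore
\[
\sum_{n\ge1}n^4(n^4-16)I_n^2\le(-15+14.4)I_1^2<0. \qedhere
\]
\end{proof}

\end{document}
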